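# Payoff-Independent Incentive Mechanisms for Welfare Maximization Under Individual Rationality in Noncooperative Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regulating self-interested agents with a balanced budget and without creating losers appears to require knowledge of their payoffs. This paper constructs one explicit mechanism that requires none. We consider three or more agents whose payoffs are smooth with Lipschitz gradients, and a social welfare equal to a weighted sum of the payoffs plus a known term. The welfare and the total payoff are strongly concave, and the known baseline state does not maximize the total payoff. Individual payoffs need not be concave.

The agents send finite-dimensional messages and choose their actions as offsets from a reference state formed from these messages. Transfers sum to zero at every instant. For all sensitivities and initial conditions, the pseudo-gradient dynamics converge to the target that a fully informed regulator would choose under individual rationality, and the limiting transfers compensate every agent. The limit is a Nash equilibrium if one parameter is set from a bound on the payoff derivatives.

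The regulation is suspended with an arbitrarily small probability. In the limit, this probability is positive exactly when individual rationality binds, which is the regime of the agent priority paradox. In this regime, unless the target is the baseline itself, no payoff-independent mechanism with only optimal equilibria can avoid suspension.

## I. Introduction

Taxes and subsidies are the basic instruments for coordinating agents who pursue their own interests. A scheme is easier to sustain if it finances itself and compensates those whom it would otherwise harm. Yan, Ye, Ishii, and Hayakawa [1] determined what can be achieved under these two requirements. With at least three agents, the best target maximizes the social welfare among the states whose total payoff is at least that of the baseline. They steered pseudo-gradient agents to this target with linear-quadratic incentives. They also identified the *agent priority paradox*: if the welfare is far enough from the total payoff, the constraint binds and no surplus is left to share.

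The regulator in [1] knows every payoff function, and this assumption is hard to remove. The target depends on how each agent values the actions of the others, which ordinary gradient behavior does not reveal. The compensation depends on payoff levels, whereas agents respond to marginal payoffs. Simply asking the agents can move the outcome against the regulator's own priorities (Proposition 1).

Adaptive incentive design handles unknown payoffs by estimation or feedback [2]–[5]. Its guarantees concern the state and, in [5], the time-averaged budget. They do not cover the compensation of individual agents.

In implementation theory, Groves and Ledyard [6] obtained efficient Nash equilibria without knowing the payoffs. Hurwicz [7] and Walker [8] added individual rationality by implementing Lindahl allocations. Stability was later obtained under gradient adjustment by Kim [9] and through supermodularity by Chen [10]. The closest result is that of Healy and Mathevet [11], whose mechanisms are contractive and balanced out of equilibrium for concave valuations with known curvature bounds. Network versions are studied in [12].

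Lindahl mechanisms do not apply to the problem of [1]. They rely on each payoff being concave in the whole state, a property that externalities typically destroy [13] and that fails in all three applications of [1]. They also select the maximizer of the total payoff, which is generally not the regulator's target. Planning procedures such as [14] likewise aim at efficiency, and rely on a planner who integrates reported marginal valuations. General implementation theorems [15]–[17] allow other objectives, but have agents report entire preference profiles and give no convergent gradient dynamics.

This leads to our central question: *can a regulator who does not know the payoffs reach the full-information optimum of [1], with a balanced budget and without losers?*

We answer it for $n\ge3$ agents under Assumptions 1 and 2 below. These require Lipschitz gradients, strong concavity of the welfare and of the total payoff, and a baseline that does not maximize the total payoff. The welfare is a weighted sum of the payoffs plus a known term. For any $\varepsilon\in(0,1)$, we give a time-invariant, budget-balanced mechanism with the following properties.

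1. Pure Nash equilibria exist. Each yields the optimal target and compensates every agent, with the regulation in force with probability greater than $1-\varepsilon$ (Theorem 1).
2. The pseudo-gradient dynamics converge to such an outcome from every initial condition and for all sensitivities. No Lipschitz constant or concavity modulus enters the design. A derivative bound is needed only to ensure that the limit is a Nash equilibrium (Theorem 2).
3. For a target other than the baseline, implementation with probability one is possible if and only if individual rationality does not bind, and our mechanism then achieves it (Corollary 1).

We also show that a smooth time-invariant mechanism can neither dispense with the option of suspension nor keep every agent compensated throughout the transient (Theorem 3).

The main idea is to give each agent an *objection level*. Objecting makes suspension more likely, so the marginal incentive to object depends on the agent's payoff level. Objections also move the agents' influence on the reference state from the regulator's priority weights toward equal weights. The common objection level then plays the role of the Lagrange multiplier of individual rationality.

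Several ingredients are borrowed. Quadratic fines and prices set by other agents come from [6]–[8], and small-probability lotteries from virtual implementation [16], [17]. The stability proof draws on proportional-integral consensus [18], averaged dynamics under convexity of a sum [19], adaptive coupling gains [20], and cross terms in primal-dual Lyapunov functions [21]. Theorem 3(a) is a monotonicity argument in the sense of Maskin [15].

Section II formulates the problem. Section III presents the mechanism, its analysis, and the impossibility results. Section IV gives two applications, and Section V concludes.

*Notations.* We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\mathbf e_i$ for the $i$th basis vector, $\mathbf 1$ for the vector of ones, and $\nabla_i f:=\partial f/\partial x_i$. The simplex is $\Delta:=\{\eta\in\mathbb R^n:\eta_i\ge0,\ \sum_i\eta_i=1\}$.

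## II. Noncooperative Systems and Problem Formulation

### A. System Description

Each agent $i\in\mathcal I:=\{1,\dots,n\}$ has a state $x_i\in\mathbb R$ and a privately known payoff $f_i:\mathbb R^n\to\mathbb R$. The regulator knows a baseline state, for example the Nash equilibrium observed before regulation. We place the baseline at the origin and normalize $f_i(0)=0$. Additive constants do not affect behavior, so this normalization uses no information.

The social welfare and the average gain over the baseline are

$$
\mathcal W(x):=\sum_{i\in\mathcal I}\xi_if_i(x)+g(x),\qquad S(x):=\frac1n\sum_{i\in\mathcal I}f_i(x).
\tag{1}
$$

The regulator chooses the weights $\xi\in\Delta$ and a $C^2$ function $g$ whose gradient has Lipschitz constant $B_g$. This form includes the utilitarian, weighted, and environmental welfare functions of [1].

**Assumption 1.** Each $f_i$ is $C^2$ and has a globally Lipschitz gradient.

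**Assumption 2.** The functions $\mathcal W$ and $S$ are strongly concave, and $\nabla S(0)\ne0$.

Compared with [1], we require strong instead of strict concavity of these two aggregates, and no concavity of any $f_i$. If $\nabla S(0)=0$, every other state lowers the total payoff, so nothing can be improved.

Let $\mathcal F$ be the set of profiles $f=(f_1,\dots,f_n)$ satisfying both assumptions. Let $\mathcal F_B$ consist of those with $\|\nabla f_i(0)\|\le B$ and $\|\nabla^2f_i(x)\|\le B$ for all $i$ and $x$. Then $\mathcal F=\bigcup_B\mathcal F_B$.

Balanced transfers can compensate all agents at $x$ exactly when $S(x)\ge0$. The optimal target of an informed regulator [1, Theorem 1(a)] is therefore

$$
\hat x:=\arg\max\{\mathcal W(x):S(x)\ge0\}.
\tag{2}
$$

Define $L_\theta:=(1-\theta)\mathcal W+\theta S$. Since $\max S>0$, Slater's condition holds. Hence $(\hat x,\theta^*)$ is the unique pair in $\mathbb R^n\times[0,1)$ such that

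$$
\nabla L_{\theta^*}(\hat x)=0,\qquad S(\hat x)\ge0,\qquad\theta^*S(\hat x)=0.
\tag{3}
$$

The multiplier is unique because $S(\hat x)=0$ implies $\nabla S(\hat x)\ne0$.

We say that individual rationality *binds* if $\theta^*>0$, or equivalently, if the unconstrained maximizer of $\mathcal W$ has $S<0$. Apart from the borderline case where that maximizer has $S=0$, this is the regime of the agent priority paradox.

### B. Mechanisms and Dynamic Agents

**Definition 1.** A *mechanism* consists of message sets $\mathcal M_i$ and maps $\pi:\mathcal M\to[0,1]$, $x:\mathcal M\to\mathbb R^n$, and $y:\mathcal M\to\mathbb R^n$ on $\mathcal M:=\prod_i\mathcal M_i$. None of them depends on $f$, and

$$
\sum_{i\in\mathcal I}y_i(s)=0,\qquad s\in\mathcal M.
\tag{4}
$$

The mechanism is *smooth* if each $\mathcal M_i$ is a finite product of closed, possibly unbounded, intervals and the maps are $C^2$.

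With probability $\pi(s)$, the regulation is in force and the state is $x(s)$. Otherwise it is suspended and the state is the baseline. The expected transfer to agent $i$ is $y_i(s)$, so its expected payoff is

$$
U_i(s):=\pi(s)f_i(x(s))+y_i(s).
\tag{5}
$$

When $\pi>0$, we pay $y_i/\pi$ if the regulation is in force and nothing otherwise. The budget is then balanced in both events, and $U_i\ge0$ means that agent $i$ loses in neither. Nash equilibria are always in pure strategies.

In a smooth mechanism, the agents follow the pseudo-gradient dynamics

$$
\dot s_i=\beta_i\,\Pi_{\mathcal M_i}\big(s_i,\nabla_{s_i}U_i(s)\big),\qquad i\in\mathcal I,
\tag{6}
$$

where $\Pi_{\mathcal M_i}$ sets to zero the components that point out of $\mathcal M_i$. The sensitivities $\beta_i>0$ are unknown to the regulator. Each agent needs only its own payoff function and the current messages.

A projected system with a Lipschitz vector field on a closed convex polyhedron has unique absolutely continuous solutions, which depend continuously on the initial state [22]. By localization, this applies to (6) as long as the solution stays bounded. Treating $\beta$ as a constant state gives continuity in $\beta\ge0$ as well.

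A *rest point* is a constant solution of (6). Every Nash equilibrium is a rest point, by the first-order conditions.

### C. Motivations and Problem Statement

The obvious approach is to ask the agents for their payoffs and apply the rule of [1]. Let each agent report a strongly concave $C^2$ function $\tilde f_i$ with $\tilde f_i(0)=0$, and let $\tilde S$ be the average report. The regulator imposes the solution $x$ of (2) for the reports. It pays $y_i=\eta_in\tilde S(x)-\tilde f_i(x)$, with fixed shares $\eta\in\Delta$.

**Proposition 1.** Let $n\ge2$, $f\in\mathcal F$, and $\mathcal W(x)=S(x)+\ell^{\mathsf T}x$ with $\ell\ne0$. Let $x_{\rm u}$ maximize $S$. At every Nash equilibrium of this reporting game, either $x=0$, or

$$
S(x)<S(x_{\rm u})\quad\text{and}\quad\ell^{\mathsf T}x<\ell^{\mathsf T}x_{\rm u}.
$$

**Proof.** Let $x\ne0$. Then $\tilde S(x/2)>0$, so the optimality conditions give $\nabla\tilde S(x)=-t\ell$ for some $t\in(0,1]$, with $t=1$ if $\tilde S(x)>0$. These conditions, together with $\tilde S(x)\ge0$, are also sufficient.

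An agent can make arbitrary small changes to the value and gradient of its report at any point near $x$. It does so by adding a small affine function multiplied by a smooth, compactly supported cutoff that equals one near $x$ and zero near the origin.

If $\tilde S(x)>0$, an agent with $\eta_i<1$ gains by slightly lowering its reported value at $x$ while keeping the gradient. Thus $\tilde S(x)=0$.

For any $x'$ near $x$, agent $i$ can now arrange that $\tilde S(x')=0$ and $\nabla\tilde S(x')=-t\ell$. This selects $x'$ and gives it the payoff $f_i(x')+\sum_{j\ne i}\tilde f_j(x')$. Hence $\nabla f_i(x)+\sum_{j\ne i}\nabla\tilde f_j(x)=0$. Averaging over $i$ gives $\nabla S(x)=(n-1)t\ell\ne0$. By concavity,

$$
0<S(x_{\rm u})-S(x)\le(n-1)t\,\ell^{\mathsf T}(x_{\rm u}-x).\qquad\square
$$

For instance, suppose that the added term penalizes pollution. Any equilibrium reform then has both more pollution and less profit than joint profit maximization. A different mechanism is needed.

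**Definition 2.** A message profile is *optimal* for $f$ if $\pi>0$, $x=\hat x$, and $U_i\ge0$ for all $i\in\mathcal I$.

An optimal profile attains, in expectation, the fraction $\pi$ of the informed regulator's gain $\mathcal W(\hat x)-\mathcal W(0)$. By Jensen's inequality, lotteries would not help the informed regulator.

*Problem.* Find one smooth mechanism such that, for every $f\in\mathcal F$ and all sensitivities, every solution of (6) converges to an optimal profile with $\pi$ close to one. Determine when $\pi=1$ is possible.

## III. Achieving Social Welfare Maximization Without Knowledge of the Payoffs

Let $n\ge3$ and read indices modulo $n$. Fix $\varepsilon\in(0,1)$ and $k_0\ge0$. The choice $k_0=0$ is allowed.

**Messages.** Agent $i$ chooses $v_i=(m_i,\theta_i,a_i)$, consisting of a *proposal* $m_i\in\mathbb R^n$, an *objection level* $\theta_i\in[0,1]$, and an *offset* $a_i\in\mathbb R$.

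Link $i$ joins agents $i$ and $i+1$. Agent $i+2$ is its *referee*, and also chooses a price $p_i\in\mathbb R^{n+2}$ and a fine rate $k_i\in[k_0,\infty)$. Thus $s_i=(v_i,p_{i-2},k_{i-2})$. Superscripts $m,\theta,a$ denote the three blocks of a vector in $\mathbb R^{n+2}$.

**Outcome.** Let $\omega_i(\theta):=(1-\theta)\xi_i+\theta/n$ and $\Omega:=\sum_j\omega_j(\theta_j)$. Some $\xi_j$ is at least $1/n$, so $\Omega\ge1/n$. Define

$$
x_{\rm r}:=\frac1\Omega\sum_j\omega_j(\theta_j)m_j,\qquad x:=x_{\rm r}+a,\qquad\pi:=1-\frac\varepsilon n\sum_j\theta_j.
\tag{7}
$$

**Transfers.** The discrepancy on link $i$, its size, and the charge for it are

$$
\begin{aligned}
d_i&:=(m_i-m_{i+1},\ \theta_i-\theta_{i+1},\ a_i),\\
R_i&:=\|d_i\|^2+\big(\|m_i\|^2+\|m_{i+1}\|^2\big)(d_i^\theta)^2,\\
D_i&:=p_i^{\mathsf T}d_i+\tfrac12k_iR_i.
\end{aligned}
\tag{8}
$$

With $\psi(\theta):=(1-\varepsilon\theta)(1-\theta)$, let

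$$
G_i:=\frac1n\psi(\theta_{i+1})g(m_i),\qquad T_i:=\frac n\varepsilon(1-\varepsilon\theta_{i+2})p_i^\theta .
$$

The incentive function is

$$
y_i:=(2D_{i-2}-D_{i-1}-D_i)+(G_i-G_{i+1})+(T_i-T_{i-1}).
\tag{9}
$$

Both ends of a link pay its charge to the referee. The terms $G_i$ carry the regulator's own objective, and the terms $T_i$ provide compensation. Each bracket in (9) sums to zero over $i$, so (4) holds identically.

**Remark 1.** Agent $i$ can reach any state $x_i$ through its offset, so the reference $x_{\rm r}$ is enforced only by transfers. The modeling assumption is that the offset is the decision variable: when the reference moves, an agent with an unchanged offset moves with it. This lets each agent feel the effect of the others' states on its payoff.

Since $n\ge3$, the terms $G_{i+1}$, $T_i$, and $T_{i-1}$ do not involve the message of agent $i$. The term $D_{i-2}$ involves only its price and fine rate. Hence

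$$
\nabla_{v_i}U_i=\Gamma_i(v)-P_i-\tfrac12\nabla_{v_i}(k_{i-1}R_{i-1}+k_iR_i),
\tag{10}
$$

$$
\nabla_{p_i}U_{i+2}=2d_i,\qquad\partial U_{i+2}/\partial k_i=R_i.
\tag{11}
$$

Here $P_i:=(p_i^m-p_{i-1}^m,\ p_i^\theta-p_{i-1}^\theta,\ p_i^a)$, and $\Gamma_i:=\nabla_{v_i}(\pi f_i(x)+G_i)$ has the blocks

$$
\begin{aligned}
\Gamma_i^m&=\frac{\pi\omega_i(\theta_i)}\Omega\nabla f_i(x)+\frac{\psi(\theta_{i+1})}n\nabla g(m_i),\\
\Gamma_i^\theta&=-\frac\varepsilon nf_i(x)+\frac{\pi(1/n-\xi_i)}\Omega\nabla f_i(x)^{\mathsf T}(m_i-x_{\rm r}),\\
\Gamma_i^a&=\pi\nabla_if_i(x).
\end{aligned}
\tag{12}
$$

### A. Characterization of Equilibria

A *consensus* at $u=(z,\vartheta)\in\mathbb R^n\times[0,1]$ is a profile with $v_i=(z,\vartheta,0)$ for all $i$. There we have $\Omega=1$, $x=z$, and $\pi=1-\varepsilon\vartheta$. Write $\Gamma_i[u]$ for the value of $\Gamma_i$ at this consensus. Summing (12) gives

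$$
\sum_i\big(\Gamma_i^m[u],\Gamma_i^\theta[u]\big)=\Phi(u):=\big((1-\varepsilon\vartheta)\nabla L_\vartheta(z),\ -\varepsilon S(z)\big).
\tag{13}
$$

At a consensus, every $R_i$ vanishes together with its gradient, and $y_i=(n\pi/\varepsilon)P_i^\theta$. Therefore

$$
\frac{\partial U_i}{\partial\theta_i}=-\frac\varepsilon nf_i(z)-P_i^\theta=-\frac\varepsilon{n\pi}U_i.
\tag{14}
$$

Thus an agent wishes to raise its objection exactly when it is worse off than at the baseline. Put $u^*:=(\hat x,\theta^*)$.

**Theorem 1.** Let $n\ge3$ and $f\in\mathcal F$. The mechanism (7)–(9) has the following properties.

(a) Every rest point, and hence every Nash equilibrium, is a consensus at $u^*$. It is optimal for $f$, with $\pi=1-\varepsilon\theta^*$.

(b) For all shares $\eta\in\Delta$ and all fine rates $k_i\ge k_0$, there is a rest point with these fine rates and with $U_i/\pi=\eta_inS(\hat x)$.

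(c) If $f\in\mathcal F_B$, every rest point with

$$
\min_ik_i\ge K_B:=2(n+2)B+B_g
$$

is a Nash equilibrium. In particular, Nash equilibria exist for every $f\in\mathcal F$.

**Proof.** (a) Prices are unconstrained, so (11) gives $d_i=0$ for all $i$. The profile is therefore a consensus at some $(z,\vartheta)$. Summing the $m$-blocks of (10) and using $\sum_iP_i^m=0$ gives $\nabla L_\vartheta(z)=0$. By budget balance, $\sum_iU_i=n\pi S(z)$.

Suppose that $\vartheta=1$. Then (14) and the rest condition give $U_i\le0$ for all $i$, so $S(z)\le0$. But $z$ maximizes $L_1=S$, whose maximum is positive. Hence $\vartheta<1$.

Now (14) gives $U_i\ge0$ for all $i$, with equality if $\vartheta>0$. Thus $(z,\vartheta)$ satisfies (3) and equals $u^*$.

(b) Choose prices $p^*$ such that

$$
P_i^*=\Gamma_i[u^*]+\big(0,\ \eta_i\varepsilon S(\hat x),\ 0\big).
\tag{15}
$$

This is possible because, by (3) and (13), the $m$- and $\theta$-blocks of the right-hand side sum to zero over $i$. At the consensus $u^*$, the gradients (11) vanish and (10) equals $(0,-\eta_i\varepsilon S(\hat x),0)$. This vector is nonzero only if $\theta^*=0$, in which case the projection removes it. The payoffs follow from (14).

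(c) Since $d_{i-2}=0$, agent $i$ cannot gain through its price or fine rate. Let it change $v_i$ by a feasible $h=(h^m,h^\theta,h^a)$. As $m_{i+1}=\hat x$,

$$
R_i\ge\|h^m\|^2+(h^a)^2+(1+\|\hat x\|^2)(h^\theta)^2.
\tag{16}
$$

The new state satisfies $x-\hat x=\varpi h^m+h^a\mathbf e_i$, where $\varpi:=\omega_i(\theta^*+h^\theta)/\Omega\in[0,1]$. Since $\Omega=1+(1/n-\xi_i)h^\theta\ge1/n$, we have $|\varpi-\omega_i(\theta^*)|\le n|h^\theta|$. The probability $\pi$ changes by $-\varepsilon h^\theta/n$.

Expand $f_i$ and $g$ at $\hat x$, and use $\|\nabla f_i(\hat x)\|\le B(1+\|\hat x\|)$. The change in $\pi f_i(x)+G_i$ exceeds $\Gamma_i[u^*]^{\mathsf T}h$ by at most

$$
(n+1)B(1+\|\hat x\|)|h^\theta|\big(\|h^m\|+|h^a|\big)+\frac B2\big(\|h^m\|+|h^a|\big)^2+\frac{B_g}2\|h^m\|^2 .
$$

By (16), this is at most $K_BR_i/2$. The change in $U_i$ is therefore at most

$$
(\Gamma_i[u^*]-P_i)^{\mathsf T}h+\tfrac12(K_B-k_i)R_i.
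$$

The first term is nonpositive at a rest point, and the second is nonpositive by hypothesis. Existence follows from (b) with large fine rates. $\square$

### B. Stability Analysis

The field $\Phi$ in (13) is a primal-dual field for (2). The agents follow it only on average, and disagreement among them perturbs it. We therefore need a strict Lyapunov function for $\Phi$. Its form must also be compatible with each agent's constraint $\theta_i\in[0,1]$.

For $u=(z,\vartheta)$, write

$$
e:=z-\hat x,\qquad\delta:=\vartheta-\theta^*,\qquad\rho^2:=\|e\|^2+\delta^2.
$$

**Lemma 1.** For $f\in\mathcal F$, there are a $C^1$ function $V_0$ on $\mathbb R^n\times[0,1]$ and constants $c_0,C_0>0$ such that:

(i) $V_0\ge c_0\rho^2$;

(ii) $\|\nabla_zV_0-e\|\le C_0|\delta|$, and $\partial V_0/\partial\vartheta=\kappa\delta$ for some $\kappa=\kappa(u)\in[c_0,C_0]$;

(iii) $\nabla V_0^{\mathsf T}\Phi\le-c_0\big(\rho^2+\vartheta S(\hat x)\big)$.

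**Proof.** See the Appendix. $\square$

We can now state the main result.

**Theorem 2.** Let $n\ge3$, $\varepsilon\in(0,1)$, and $k_0\ge0$. For every $f\in\mathcal F$, all sensitivities $\beta_i>0$, and every initial profile, the solution of (6) under the mechanism (7)–(9) exists for all $t\ge0$ and converges to a rest point. In particular, the budget is balanced at all times, and

$$
x(t)\to\hat x,\qquad\pi(t)\to1-\varepsilon\theta^*,\qquad\lim_{t\to\infty}U_i(t)\ge0,\quad i\in\mathcal I.
$$

If $f\in\mathcal F_B$ and $k_0\ge K_B$, the limit is a Nash equilibrium.

**Proof.** Let $M:=\sum_i1/\beta_i$ and $\eta_i:=1/(M\beta_i)$. Define the average message and the deviations from it by

$$
u=(z,\vartheta):=\sum_i\eta_i(m_i,\theta_i),\qquad\tilde v_i:=v_i-(z,\vartheta,0).
$$

Let $p^*$ satisfy (15) for these shares, and put $\sigma^2:=\sum_iR_i$.

By Lemma 1(ii), the vector $\zeta:=z-\nabla_zV_0$ satisfies $\|\zeta\|\le Z:=\|\hat x\|+C_0$. Fix

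$$
\Lambda:=\max\{C_0,\ 1+Z^2/2\},\qquad A:=\operatorname{diag}[I_n,\Lambda,1].
$$

For a constant $k^*$ to be chosen below, consider

$$
V:=MV_0(u)+\sum_i\frac{\tilde v_i^{\mathsf T}A\tilde v_i}{2\beta_i}+\sum_i\frac{(p_i-p_i^*)^{\mathsf T}A(p_i-p_i^*)+2(k_i-k^*)^2}{4\beta_{i+2}}.
\tag{17}
$$

This function is nonnegative and has compact sublevel sets in $\mathcal M$. The $m$- and $\theta$-blocks of $\sum_i\tilde v_i/\beta_i$ vanish, so

$$
w_i:=\beta_i\nabla_{v_i}V=A\tilde v_i+(\nabla V_0(u),0).
\tag{18}
$$

Since $R_i\ge0$, the projection in (6) acts only on the objection levels. It adds to $\partial U_i/\partial\theta_i$ a term $\nu_i$ that is nonnegative if $\theta_i=0$, nonpositive if $\theta_i=1$, and zero otherwise. By (10) and (11), for almost all $t$,

$$
\begin{aligned}
\dot V={}&\sum_iw_i^{\mathsf T}\big(\Gamma_i(v)-P_i^*\big)+\sum_iw_i^\theta\nu_i\\
&+\sum_i\Big[(p_i-p_i^*)^{\mathsf T}Ad_i-w_i^{\mathsf T}(P_i-P_i^*)\Big]\\
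&+\sum_i\big[(k_i-k^*)R_i-k_iJ_i\big],
\end{aligned}
\tag{19}
$$

where $J_i:=\frac12\big(w_i^{\mathsf T}\nabla_{v_i}R_i+w_{i+1}^{\mathsf T}\nabla_{v_{i+1}}R_i\big)$. We treat the four sums in turn, leaving the first to the end.

*Step 1: Projection.* By Lemma 1(ii),

$$
w_i^\theta=(\Lambda-\kappa)(\theta_i-\vartheta)+\kappa(\theta_i-\theta^*).
$$

This is nonpositive if $\theta_i=0$ and nonnegative if $\theta_i=1$. Hence $w_i^\theta\nu_i\le0$.

*Step 2: Prices.* By (18),

$$
(w_i^m-w_{i+1}^m,\ w_i^\theta-w_{i+1}^\theta,\ w_i^a)=Ad_i.
$$

Summation by parts around the cycle shows that the second line of (19) is zero.

*Step 3: Fines.* Let $N_i:=1+\|m_i\|^2+\|m_{i+1}\|^2$. Since $w_j^m=m_j-\zeta$, differentiating (8) gives

$$
J_i=\|d_i^m\|^2+a_i^2+(d_i^\theta)^2\Big[\Lambda N_i+\sum_{j\in\{i,i+1\}}m_j^{\mathsf T}(m_j-\zeta)\Big].
$$

Each term of the inner sum is at least $-Z^2/4$. The bracket is therefore at least $N_i$, so $J_i\ge R_i$. As $k_i\ge0$, the last line of (19) is at most $-k^*\sigma^2$.

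*Step 4: Payoff gradients.* The $m$- and $\theta$-blocks of $P_i^*$ sum to zero, and $\sum_i\eta_i\tilde v_i^\theta=0$. By (13), (15), and (18), the first sum in (19) equals

$$
\nabla V_0^{\mathsf T}\Phi(u)+\sum_iw_i^{\mathsf T}\big(\Gamma_i(v)-\Gamma_i[u]\big)+\sum_i\tilde v_i^{\mathsf T}A\big(\Gamma_i[u]-\Gamma_i[u^*]\big).
\tag{20}
$$

Below, $C$ denotes constants that depend on neither the message profile nor $k^*$. The links connect all agents, and $x_{\rm r}$ is a convex combination of the proposals. Thus

$$
\|\tilde v_i\|+\|x-z\|+\|m_i-x_{\rm r}\|\le C\sigma.
\tag{21}
$$

For every $j$ we have $1+\rho\le C(1+\|m_j\|)+\|\tilde v_j^m\|$ and $|d_j^\theta|\le1$. By (8) and (21), this gives $(1+\rho)|d_j^\theta|\le C\sigma$. Since $|\tilde v_i^\theta|\le\sum_j|d_j^\theta|$,

$$
(1+\rho)|\tilde v_i^\theta|\le C\sigma.
\tag{22}
$$

The scalar coefficients in (12) are bounded Lipschitz functions of $(\theta_1,\dots,\theta_n)$. The gradients of $f_i$ and $g$ are Lipschitz, and their norms at $z$ are at most $C(1+\rho)$. Together with (21) and (22), this gives the following norm bounds.

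| Block | $\Gamma_i(v)-\Gamma_i[u]$ | $\Gamma_i[u]-\Gamma_i[u^*]$ |
|---|---|---|
| $m$ and $a$ | $C\sigma$ | $C\rho$ |
| $\theta$ | $C(1+\rho+\sigma)\sigma$ | $C(1+\rho)\rho$ |

Moreover, $\|w_i\|\le C(\rho+\sigma)$ and $|w_i^\theta|\le C$. Hence $|w_i^\theta|(1+\rho+\sigma)\le C(\rho+\sigma)$, and the first sum in (20) is at most $C(\rho+\sigma)\sigma$. By (21) and (22), the second sum is at most $C\rho\sigma$.

Combining the four steps with Lemma 1(iii), we obtain

$$
\dot V\le-c_0\big(\rho^2+\vartheta S(\hat x)\big)+C(\rho+\sigma)\sigma-k^*\sigma^2.
$$

The choice $k^*:=C+C^2/(2c_0)+c_0/2$ yields

$$
\dot V\le-\frac{c_0}2\big(\rho^2+\sigma^2+\vartheta S(\hat x)\big).
\tag{23}
$$

The constant $k^*$ appears only in the analysis, not in the mechanism.

*Step 5: Convergence.* By (23), the solution is bounded. It therefore exists for all time and is Lipschitz in $t$. The function $\rho^2+\sigma^2$ is integrable and Lipschitz in $t$, so it tends to zero. Thus $v_i(t)\to(\hat x,\theta^*,0)$. Each $k_i(t)$ is nondecreasing and bounded, so it converges.

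The $\omega$-limit set is positively invariant and consists of consensus profiles at $u^*$. On this set, $p$ and $k$ do not move, by (11). Every limit point is therefore a rest point.

It remains to show that the prices converge. By (11), the sums $\sum_ip_i^m/\beta_{i+2}$ and $\sum_ip_i^\theta/\beta_{i+2}$ are conserved. At a rest point, $P_i^m=\Gamma_i^m[u^*]$ and $p_i^a=\Gamma_i^a[u^*]$. Hence $p^m$ and $p^a$ have only one limit point. For $p^\theta$ there are two cases.

- If $S(\hat x)=0$, the payoffs at a rest point are nonnegative and sum to zero. They all vanish, so (14) determines every $P_i^\theta$. Hence $p^\theta$ has only one limit point.
- If $S(\hat x)>0$, then $\vartheta$ is integrable by (23). Since $0\le\theta_i\le\vartheta/\eta_i$, the derivative $\dot p_i^\theta=2\beta_{i+2}d_i^\theta$ is integrable. Hence $p^\theta$ converges.

The whole profile thus converges to a rest point. The remaining claims follow from Theorem 1. $\square$

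**Remark 2.** For the utilitarian welfare $\mathcal W=S$, we have $\theta^*=0$. The limit is then deterministic and Pareto efficient among all allocations with balanced transfers. For other welfare functions, we do not claim that the limit is Pareto efficient in the message game, which would be the analogue of the additional requirement in [1]. However, if all $\xi_i>0$, the limiting prices reveal every $\nabla f_i(\hat x)$ through $P_i^m=\Gamma_i^m[u^*]$. They also reveal valid compensations $nP_i^\theta/\varepsilon$. Together with Hessian bounds, these are the data from which the Pareto-efficient incentives of [1] are built.

**Remark 3.** Suppose that the regulator cares only about a known concave $C^2$ function $g_0$ with Lipschitz gradient. It can use $\mathcal W=S+g_0/\tau$ with $\tau>0$. The target then maximizes $g_0+\tau S$ subject to $S\ge0$. Its value of $g_0$ is therefore within $\tau\max S$ of the best individually rational value.

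### C. Limits of Payoff-Independent Mechanisms

Our mechanism suspends the regulation with positive probability when individual rationality binds. It needs the option of suspension even when it does not use it in the limit. It also guarantees compensation only in the limit. Within the framework of Definition 1, none of these features can be removed.

**Theorem 3.** Let $n\ge3$.

(a) Let $f\in\mathcal F$ have $\theta^*>0$ and $\hat x\ne0$. Suppose that a mechanism, smooth or not, has a Nash equilibrium at $f$ with $\pi=1$ and $x=\hat x$. Then this profile is a nonoptimal Nash equilibrium for arbitrarily small quadratic perturbations of $f$ in $\mathcal F$.

(b) Suppose that a smooth mechanism has $\pi\equiv1$, and that $U_i\ge0$ for all $i$ at every rest point of every $f\in\mathcal F$. Then all these rest points have $x=0$.

(c) Suppose that a smooth mechanism has an initial profile $s_0$ such that $U_i(s(t))\ge0$ along (6) for all $i$, all $t$, all $f\in\mathcal F$, and all sensitivities. Then $s(t)\equiv s_0$, and the realized state is the baseline with probability one.

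**Proof.** For $j\in\mathcal I$ and $c\in\mathbb R$, let $\varphi_{j,c}(x):=(x_j-c)^2-c^2$. This function is convex and vanishes at the baseline. On $\{x_j=c\}$, it has zero gradient and takes its minimum value $-c^2$.

(a) Choose $j$ with $c:=\hat x_j\ne0$ and an agent $i\ne j$. Replace $f_i$ by $f_i-\tau\varphi_{j,c}$ with $\tau>0$. This adds $-\tau\pi\varphi_{j,c}(x)\le\tau c^2$ to $U_i$, with equality at the given equilibrium. The profile therefore remains a Nash equilibrium.

The new average gain at $\hat x$ is $\tau c^2/n>0$. Hence the new game lies in $\mathcal F$, and $\hat x$ is interior to its feasible set. The welfare gradient at $\hat x$ is unchanged, and by (3) it equals

$$
-\frac{\theta^*}{1-\theta^*}\nabla S(\hat x)\ne0.
$$

Thus $\hat x$ is no longer the optimal target.

(b) Suppose that a rest point has $c:=x_j\ne0$. Choose distinct agents $i,l\ne j$ with $\xi_i\le\xi_l$. Add $\tau\varphi_{j,c}$ to $f_i$ and subtract it from $f_l$. Then $S$ is unchanged and $\mathcal W$ changes by a concave function, so the new game lies in $\mathcal F$.

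Since $\pi\equiv1$, the rest condition depends on the payoffs only through their gradients at $x$, which are unchanged. The profile remains a rest point, while $U_i$ falls by $\tau c^2$. A large $\tau$ gives a contradiction.

(c) Fix $f\in\mathcal F$ and $j\in\mathcal I$. On a short time interval, let $s^j(t)$ be the solution from $s_0$ with $\beta=\mathbf e_j$, so that only agent $j$ moves. This solution depends only on $f_j$. By continuity in $\beta$, all payoffs along it are nonnegative for every game in $\mathcal F$ with this same $f_j$.

Suppose that $\pi x_l\ne0$ at some time for some $l$. Choose $i\notin\{j,l\}$ and replace $f_i$ by $f_i-\tau x_l^2$. The game stays in $\mathcal F$, and $U_i$ becomes negative for large $\tau$. This is a contradiction, so $\pi x=0$ along $s^j$.

The payoffs along $s^j$ are now nonnegative and sum to zero, so $U_j\equiv0$. But $\dot U_j=\|\dot s^j\|^2$ along a projected gradient ascent. Hence $s^j$ is constant. As $j$ was arbitrary, $s_0$ is a rest point with $\pi x=0$. $\square$

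Theorems 1 and 3(a) together give an exact characterization.

**Corollary 1.** Let $n\ge3$, and let $f\in\mathcal F$ have $\hat x\ne0$. The following are equivalent.

1. Some mechanism has only optimal Nash equilibria throughout $\mathcal F$ and has a Nash equilibrium with $\pi=1$ at $f$.
2. Individual rationality does not bind at $f$.

The single mechanism (7)–(9) serves for all such $f$.

**Remark 4.** The perturbations in Theorem 3 add to each payoff only a function of another agent's state. They preserve the unregulated pseudo-gradient, the unregulated Nash equilibria, and concavity in each agent's own state. The three limits therefore persist for the concave games of [1], even if the regulator knows the unregulated pseudo-gradient exactly.

## IV. Applications to Economic Systems

The examples are written in their original coordinates. In both, $n\ge3$ and the baseline is the unregulated Nash equilibrium.

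### 1) Networked Game of R&D Partnerships

Consider the payoffs used in [1],

$$
f_i(x)=-\tfrac12x_i^2+x_i\Big(\alpha+\phi\sum_j\mathsf A_{ij}x_j\Big).
$$

Here $\alpha,\phi>0$, and $\mathsf A$ is the adjacency matrix of an undirected graph with at least one edge. For linked firms $i$ and $j$, the Hessian of $f_i$ has the principal minor $-\phi^2<0$. Thus $f_i$ minus any linear price is unbounded above, and no Lindahl allocation exists on $\mathbb R^n$.

Let $g=0$ and $\Xi:=\operatorname{diag}[\xi]$. Suppose that

$$
I_n-2\phi\mathsf A\succ0,\qquad\Xi-\phi(\Xi\mathsf A+\mathsf A\Xi)\succ0.
$$

The baseline $x_{\rm bs}=\alpha(I_n-\phi\mathsf A)^{-1}\mathbf 1$ is positive, so $n\nabla S(x_{\rm bs})=\phi\mathsf Ax_{\rm bs}\ne0$. Theorem 2 applies, although the regulator knows neither $\alpha$, nor $\phi$, nor the network. With equal weights, the firms converge to the joint optimum, $\pi$ tends to one, and every firm that would have lost is compensated in the limit.

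### 2) Cournot Competition and Pollution Reduction

Let

$$
f_i(x)=x_i\Big(\alpha-\phi x_i-\phi\varrho\sum_{j\ne i}x_j\Big),
$$

with $\alpha,\phi>0$ and substitutability $\varrho\in(0,1)$. Take equal weights and $g(x)=-\gamma\mathbf 1^{\mathsf T}x$ with $\gamma>0$. Assumptions 1 and 2 hold.

Put $c:=\phi(1+(n-1)\varrho)$. At a symmetric output $q$, each firm earns $\alpha q-cq^2$. The baseline output is $q_{\rm bs}=\alpha/(c+\phi)$, and the lowest output with the same profit is $(\phi/c)q_{\rm bs}$. With $\gamma_0:=\alpha(c-\phi)/[n(c+\phi)]$, solving (3) gives

$$
\hat x=\frac{\alpha-n\min\{\gamma,\gamma_0\}}{2c}\mathbf 1,\qquad\theta^*=\max\Big\{0,\ 1-\frac{\gamma_0}\gamma\Big\}.
$$

For $\gamma\le\gamma_0$, the mechanism reaches the unconstrained environmental optimum with $\pi\to1$. For $\gamma>\gamma_0$, the regulated output falls to the fraction $1/(1+(n-1)\varrho)$ of its baseline level, and no firm loses. The limiting suspension probability is then $\varepsilon(1-\gamma_0/\gamma)$. The regulator does not need to know which of the two cases applies.

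## V. Conclusion

For three or more agents under Assumptions 1 and 2, the best individually rational target can be reached without knowing the payoffs. One time-invariant, budget-balanced mechanism makes the pseudo-gradient dynamics converge to it globally, for all sensitivities. The agent priority paradox also has an informational consequence: when individual rationality binds at a target other than the baseline, an uninformed regulator must accept a positive, though arbitrarily small, probability of suspension.

As in [1], the agents are myopic. We obtain Nash implementation and make no claim about dominant strategies or agents who anticipate the others' adjustment. The two-agent case, merely strict concavity, and the dependence of the convergence time on $\varepsilon$ are not treated here.

## Appendix: Proof of Lemma 1

Let $b:=\nabla S(\hat x)$ and define

$$
V_1:=\frac12\|e\|^2+\int_{\theta^*}^{\vartheta}\frac{(1-\varepsilon r)(r-\theta^*)}{\varepsilon(1-\theta^*)}\,dr,\qquad Q:=\frac{\delta^3\,b^{\mathsf T}e}{\rho^2},
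$$

with $Q(u^*):=0$. We take $V_0:=V_1-\tau Q$ for a small $\tau>0$. Below, $C$ denotes constants independent of $u$ and $\tau$.

For $\rho>0$,

$$
\nabla_zQ=\frac{\delta^3}{\rho^2}\Big(I_n-\frac{2ee^{\mathsf T}}{\rho^2}\Big)b,\qquad\frac{\partial Q}{\partial\vartheta}=\frac{\delta^2\,b^{\mathsf T}e}{\rho^2}\Big(3-\frac{2\delta^2}{\rho^2}\Big).
$$

Consequently,

$$
|Q|\le\tfrac12\|b\|\delta^2,\qquad\|\nabla_zQ\|\le\|b\||\delta|,\qquad|\partial Q/\partial\vartheta|\le\tfrac32\|b\||\delta|.
\tag{24}
$$

Thus $Q$ is $C^1$. Moreover, $\partial V_1/\partial\vartheta$ equals $\delta$ times a factor lying between two positive constants. Properties (i) and (ii) follow for small $\tau$.

For (iii), write $\Phi=\Phi_0-(0,\varepsilon S(\hat x))$, where

$$
\Phi_0:=\big((1-\varepsilon\vartheta)\nabla L_\vartheta(z),\ -\varepsilon[S(z)-S(\hat x)]\big).
$$

By (ii) and $\theta^*S(\hat x)=0$,

$$
\nabla V_0^{\mathsf T}\Phi=\nabla V_0^{\mathsf T}\Phi_0-\kappa\varepsilon\vartheta S(\hat x).
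\tag{25}
$$

We use the identity

$$
(1-\theta^*)L_\vartheta=(1-\vartheta)L_{\theta^*}+\delta S.
\tag{26}
$$

Let $\mu>0$ be a common modulus of strong concavity for $\mathcal W$ and $S$, and hence for every $L_\vartheta$. Since $\hat x$ maximizes $L_{\theta^*}$,

$$
e^{\mathsf T}\nabla L_\vartheta(z)\le L_\vartheta(z)-L_\vartheta(\hat x)-\frac\mu2\|e\|^2\le\frac{\delta[S(z)-S(\hat x)]}{1-\theta^*}-\frac\mu2\|e\|^2.
$$

In $\nabla V_1^{\mathsf T}\Phi_0$, the terms containing $S(z)-S(\hat x)$ therefore cancel, leaving

$$
\nabla V_1^{\mathsf T}\Phi_0\le-\tfrac12(1-\varepsilon)\mu\|e\|^2.
\tag{27}
$$

Next, (26) and the Lipschitz continuity of the gradients give

$$
\Big\|\nabla L_\vartheta(z)-\frac{\delta b}{1-\theta^*}\Big\|\le C\|e\|,\qquad|S(z)-S(\hat x)|\le C(\|e\|+\|e\|^2).
$$

Also,

$$
\delta\,b^{\mathsf T}\nabla_zQ\ge\|b\|^2\Big(\frac{\delta^4}{\rho^2}-\frac{2\delta^4\|e\|^2}{\rho^4}\Big)\ge\|b\|^2(\delta^2-3\|e\|^2).
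$$

Using (24), $|\delta|\le1$, and then Young's inequality, we obtain

$$
\begin{aligned}
\nabla Q^{\mathsf T}\Phi_0&\ge(1-\varepsilon)\|b\|^2\delta^2-C\|b\||\delta|\|e\|-C\|e\|^2\\
&\ge\tfrac12(1-\varepsilon)\|b\|^2\delta^2-C\|e\|^2.
\end{aligned}
\tag{28}
$$

For small $\tau$, (25), (27), and (28) give a constant $c>0$ such that

$$
\nabla V_0^{\mathsf T}\Phi\le-c\big(\|e\|^2+\|b\|^2\delta^2+\vartheta S(\hat x)\big).
$$

This proves (iii) if $b\ne0$. If $b=0$, then $\hat x$ maximizes $S$, so $S(\hat x)>0$ and $\theta^*=0$. In that case $\vartheta S(\hat x)\ge\delta^2S(\hat x)$, and (iii) follows again. $\square$
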